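# An Area Law for the Rational Approximation of Meromorphic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we estimate the degree needed to approximate a meromorphic function $f$ by rational functions in the chordal metric. If $f$ is meromorphic for $|z|\le r$, the best error of degree $n$ on $|z|\le R<r$ is at most $Ce^{T(r)-T(R)}(R/r)^{n+1}$, where $T$ is the Ahlfors–Shimizu characteristic and $C$ is an absolute constant. The bound is sharp up to $C$ and extends to compact convex sets. For such sets we also prove a non-asymptotic form of the Parfenov–Prokhorov theorem, based on a Dirichlet principle for Hankel determinants. For every transcendental function meromorphic in the plane and every fixed tolerance in $(0,1)$, the least degree on $|z|\le R$ is asymptotic to the spherical area of the image, counted with multiplicity, as $R\to\infty$ outside a set of finite logarithmic measure. For $z/(e^z-1)$ and the absolute error we also find the second term of the asymptotics.

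## 1 Introduction

A standard way to apply a matrix function $f(A)$ to a vector is to replace $f$ by a rational function and to solve one shifted linear system per pole. The cost is then governed by the degree. Often $f$ has poles of its own. The model case is
$$\psi_1(z)=\frac1{\phi_1(z)}=\frac z{e^z-1},$$
which occurs in two-point inverse problems and in Lie group integrators. Boito, Eidelman and Gemignani [6] approximate it by keeping its first poles and adding a polynomial correction (see also [1]). They observe that the result is accurate on larger regions than Taylor or Padé approximants, and they suggest a comparison with Carathéodory–Fejér approximation.

Here we study the general question behind these observations: what is the least degree that approximates a given meromorphic function on a given region? Since poles are allowed in the region, we use the chordal distance
$$\chi(a,b)=\frac{|a-b|}{\langle a\rangle\langle b\rangle}\le1,\qquad \langle a\rangle=\sqrt{1+|a|^2}.$$
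Throughout, $K$ is a compact convex set with more than one point, and $\rho$ denotes a rational function. We put
$$E_n(f,K)=\inf_{\deg\rho\le n}\max_K\chi(f,\rho),\qquad N(f,K,\varepsilon)=\min\{n:E_n(f,K)\le\varepsilon\}.$$
The answer involves the spherical area measure
$$d\mu_f=\frac1\pi (f^\#)^2\,d^2z,\qquad f^\#=\frac{|f'|}{1+|f|^2},$$
normalized so that $\mu_\rho(\mathbb C)=\deg\rho$. For $D_R=\{|z|\le R\}$ we write $S(R)=\mu_f(D_R)$ and $T(R)=\int_0^RS(t)\,dt/t$. The function $T$ is the Ahlfors–Shimizu form of the Nevanlinna characteristic [14].

### 1.1 Earlier estimates

Let $\Omega\supset K$ be a bounded domain whose boundary consists of finitely many disjoint analytic Jordan curves. Let $\omega$ be the continuous function that equals $1$ on $K$, vanishes outside $\Omega$, and is harmonic in $\Omega\setminus K$. For $f$ meromorphic on $\overline\Omega$ set
$$\kappa=\frac1{2\pi}\int|\nabla\omega|^2\,d^2z,\qquad M=\int\omega\,d\mu_f. \tag{1}$$
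Thus $\kappa$ is the condenser capacity, and $\mu_f(K)\le M\le\mu_f(\Omega)$.

For holomorphic $f$, Walsh [24] proved that $\limsup E_n^{1/n}\le e^{-1/\kappa}$. Parfenov [16] and Prokhorov [20] proved that $\limsup(E_0\cdots E_{n-1})^{1/n^2}\le e^{-1/\kappa}$. This implies Gonchar's conjecture $\liminf E_n^{1/n}\le e^{-2/\kappa}$; see [3] for a recent account.

For meromorphic functions, the rate of approximation has been related to the order, or to the growth of the characteristic, by Karlsson [15], Freund [10], Prokhorov [21] and Beauduin [4]. Products of errors and radii of meromorphy are studied in [22]. These results describe a fixed function on a fixed set as the degree tends to infinity. To find the degree at which approximation begins on a large set, one needs bounds that are uniform in the function and in the set.

### 1.2 Degree and spherical area

The basic result of this paper is that, in the setting of (1),
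$$N(f,K,\varepsilon)\le M+\kappa\log\frac C\varepsilon,\qquad 0<\varepsilon<1, \tag{2}$$
with an absolute constant $C$. Nothing is assumed about the size of $f$, its poles or its residues. In more detail, we prove the following.

1. On discs, (2) takes the form $E_n(f,D_R)\le Ce^{T(r)-T(R)}(R/r)^{n+1}$. This is a rational counterpart of Cauchy's estimate, with the characteristic in place of the logarithm of the maximum modulus. It is sharp up to $C$ for all $n$ and $R<r$ (Theorem 1).

2. In the setting of (1), for $n>M$,
$$E_0E_1\cdots E_{n-1}\le\big(C(1+n^2/\kappa)\big)^{2n}\,e^{-(n-M)^2/\kappa}. \tag{3}$$
This contains the Parfenov–Prokhorov theorem for convex sets. It is a case of Theorem 3, which rests on an exact variational formula for Hankel determinants (Theorem 2).

3. If $f$ is transcendental and meromorphic in $\mathbb C$, and $\varepsilon\in(0,1)$ is fixed, then
$$N(f,D_R,\varepsilon)\sim S(R)$$
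as $R\to\infty$ outside a set of finite logarithmic measure (Theorem 4). The leading term does not depend on $\varepsilon$.

4. Let $R$ be large, $\varepsilon\le1$ and $\Lambda=\log(R/\varepsilon)\le R/10$. The least degree that approximates $\psi_1(A)$ with absolute error $\varepsilon$, for all matrices $\|A\|\le R$ at which $\psi_1$ is defined, is
$$\frac R\pi+\frac2{\pi^2}\Lambda\log\frac R\Lambda+O(\Lambda)$$
(Theorem 5). When $\Lambda=o(R)$, the approximants of [6] attain the leading term.

### 1.3 Structure of the paper

Section 2 turns Hankel singular values into rational approximants, for scalar and matrix arguments. Section 3 proves (2), and Section 4 proves (3). The matching lower bound and the area law are in Section 5. Section 6 treats $\psi_1$, and Section 7 lists some open questions.

## 2 From Hankel Singular Values to Rational Approximants

We assume that $f$ is not constant. Unless indicated otherwise, $C$ denotes absolute constants, which may change from line to line.

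A rotation of the sphere is a map $U(a)=(\alpha a+\beta)/(\bar\alpha-\bar\beta a)$ with $|\alpha|^2+|\beta|^2=1$. Replacing $f$ by $g=U\circ f$ changes neither $E_n$ nor $\mu_f$. As in the Ahlfors–Shimizu theory, we shall draw $U$ from Haar measure. Invariance and the change of variables formula give two facts.

- For fixed $z$, the value $g(z)$ has distribution $dm(a)=d^2a/(\pi\langle a\rangle^4)$. Moreover $g'(z)=f^\#(z)\langle g(z)\rangle^2e^{i\vartheta}$, with $\vartheta$ uniform and independent of $g(z)$. In particular, $\log\langle g(z)\rangle$ has mean $1/2$.
- The mean number of poles of $g$ in a Borel set $Z$ is $\mu_f(Z)$.

The level curves of the exterior conformal map of a convex set are convex. So $K$ is a decreasing limit of convex sets bounded by analytic Jordan curves, and the lemmas below are stated for sets of this kind.

Let $\zeta$ map the unit disc $\mathbb D$ conformally onto the exterior of $K$, with $\zeta(0)=\infty$. Let $P_+$ and $P_-$ project $L^2(\mathbb T)$ onto $H^2$ and its orthogonal complement. The Hankel and Toeplitz operators $H_ux=P_-(ux)$ and $\mathsf T_ux=P_+(ux)$ on $H^2$ satisfy
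$$H_u^*H_u+\mathsf T_u^*\mathsf T_u=\mathsf T_{|u|^2}. \tag{4}$$
Suppose that $g$ is meromorphic near $K$, with $\nu$ poles in $K$ and none on $\partial K$. Put $\tilde g=g\circ\zeta$, and let $s_0\ge s_1\ge\cdots$ be the singular values of $H_{\tilde g}$. We use four known results.

**(a)** (Adamyan, Arov and Krein [2], [18, Ch. 4].) Let $s_k>0$, and let $k_0\le k\le k_1$ be the first and last indices $j$ with $s_j=s_k$. There is a function $h$, meromorphic in $\mathbb D$ with $k_0$ poles and bounded near $\mathbb T$, such that $F=\tilde g-h$ satisfies $|F|=s_k$ on $\mathbb T$ and $\dim\ker\mathsf T_F=k_0+k_1+1$. Moreover $F=H_{\tilde g}x/x$ for a singular vector $x$.

The Fourier coefficients of $x$ and $H_{\tilde g}x$ decay exponentially, because those of $\tilde g$ do. Hence $F$ and $h$ are analytic near $\mathbb T$. It follows that $F$ has winding number $-(k_0+k_1+1)$ and that $\mathsf T_F$ is onto.

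**(b)** Let $u$ be holomorphic near $\overline{\mathbb D}$. Then $\|u'\|_{H^1}\le C\sum_js_j(H_{\bar u})$ (Peller [18, Ch. 6]). For each $l\ge0$ there is $\rho$ of degree at most $l$ with $|u-\rho|\le C\|u'\|_{H^1}/(l+1)$ on $\overline{\mathbb D}$ (Pekarskii [17]).

**(c)** If $u$ is rational of degree at most $l$, with all poles in $\mathbb D$, then $\|u+v\|_{L^\infty(\mathbb T)}=\|H_u\|$ for some rational $v\in H^\infty$ of degree at most $l$ [12].

**(d)** Define the Faber transform
$$\mathcal Fu(z)=\frac1{2\pi i}\oint_{\partial K}\frac{u(\zeta^{-1}(t))}{t-z}\,dt,\qquad z\in\operatorname{int}K.$$
Since $K$ is convex, $|\mathcal Fu|\le5\max_{\mathbb T}|u|$ for every $u$ holomorphic on $\{|w|\ge1\}\cup\{\infty\}$ [11].

The next lemma keeps the poles of $g$ in $K$ and treats the remainder by the Faber–Carathéodory–Fejér method [9]. For $l=0$ it is essentially Glover's bound [12].

**Lemma 1.** *For all $k,l\ge0$ there is $\rho$ of degree at most $\nu+k+l$ such that $g-\rho$ is holomorphic near $K$ and*
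$$\max_K|g-\rho|\le C\Big(s_k+\frac1{l+1}\sum_{j>k}s_j\Big).$$
*If $g=U\circ f$, the same quantity bounds $E_{\nu+k+l}(f,K)$.*

*Proof.* By the residue theorem, $\mathcal F\tilde g$ is $g$ minus its principal parts in $K$. Likewise $\mathcal F$ maps a function that is meromorphic on $\overline{\mathbb D}$ with $j$ poles, all in $\mathbb D$, to a rational function of degree at most $j$ without poles in $K$. If $s_k=0$, then $P_-\tilde g$ is rational of degree at most $k$ and we are done.

Otherwise take $F$ and $h$ from (a). By (4),
$$H_F^*H_F=s_k^2-\mathsf T_F^*\mathsf T_F,\qquad H_{\bar F}^*H_{\bar F}=s_k^2-\mathsf T_F\mathsf T_F^*.$$
As $\mathsf T_F$ is onto, $\mathsf T_F\mathsf T_F^*$ is unitarily equivalent to the restriction of $\mathsf T_F^*\mathsf T_F$ to $(\ker\mathsf T_F)^\perp$. Since $H_h$ has rank $k_0$,
$$s_j(H_{\bar F})=s_{j+k_0+k_1+1}(H_F)\le s_{j+k_1+1}.$$

Let $u=P_+F$, so that $H_{\bar u}=H_{\bar F}$. By (b) there is $\rho_1$ of degree at most $l$ with
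$$|u-\rho_1|\le\eta:=\frac C{l+1}\sum_{j>k}s_j\quad\text{on }\overline{\mathbb D}.$$
Then $\|H_{\bar\rho_1}\|\le s_k+\eta$. Apply (c) to $\bar\rho_1$ and conjugate. This gives $\rho_2$ of degree at most $l$, with all poles in $\mathbb D$, such that $|\rho_1+\rho_2|\le s_k+\eta$ on $\mathbb T$. Therefore
$$P_-\tilde g-P_-h-\rho_2=F-(u-\rho_1)-(\rho_1+\rho_2)$$
is bounded by $2s_k+2\eta$ on $\mathbb T$. Applying (d) to the left-hand side proves the first claim. The second follows from $\chi(f,U^{-1}\circ\rho)\le|g-\rho|$. ∎

*Remark 1.* The lemma carries over to matrices. With $\hat\rho=U^{-1}\circ\rho$ we have
$$f-\hat\rho=(\bar\alpha-\bar\beta f)(g-\rho)(\bar\alpha-\bar\beta\hat\rho).$$
Suppose that the numerical range of $A$ lies in $K$ and that $f(A)$ and $\hat\rho(A)$ are defined. The Crouzeix–Palencia theorem [7] bounds $\|(g-\rho)(A)\|$ by $(1+\sqrt2)\max_K|g-\rho|$. Hence, in the spectral norm,
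$$\frac{\|f(A)-\hat\rho(A)\|}{\langle\|f(A)\|\rangle\,\langle\|\hat\rho(A)\|\rangle}\le(1+\sqrt2)\max_K|g-\rho|. \tag{5}$$
The left-hand side never exceeds $1$, and for scalars it is $\chi$. Consequently Theorems 1, 3 and 4 remain true if the error is defined as the supremum of this quotient over all such matrices, of all sizes.

## 3 Bounds on the Error for a Given Degree

We work in the setting of (1). Let $\tau_K$ and $\tau_\Omega$ be the probability measures $|\nabla\omega|\,ds/(2\pi\kappa)$ on $\partial K$ and $\partial\Omega$. We apply Jensen's formula to the chordal error of the approximant in (a). Potential theory is applied to these approximants, for a different purpose, in [3].

**Lemma 2.** *Let $g=U\circ f$ have no pole on $\partial K$, and put $b=2\int\log\langle g\rangle\,d\tau_K$. Then $\nu\le M+\kappa b/2$, and for all $k\ge0$,*
$$\frac{s_k}{1+s_k}\le\exp\Big(b-\frac{\nu+k+1-M}{\kappa}\Big). \tag{6}$$

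*Proof.* Write $[u]=\int u\,d\tau_\Omega-\int u\,d\tau_K$. In the sense of distributions, $\Delta\omega=2\pi\kappa(\tau_\Omega-\tau_K)$, and $\frac1{2\pi}\Delta\log\langle g\rangle$ is $\mu_f$ minus the counting measure of the poles of $g$. Green's formula gives
$$\kappa[\log\langle g\rangle]=M-\nu-\sum_p\omega(p), \tag{7}$$
where $p$ runs over the poles of $g$ in $\Omega\setminus K$. The left-hand side is at least $-\kappa b/2$, which proves the first claim.

Let $s_k>0$. Transplant $h$ from (a) to the exterior of $K$, and let $q$ run over its $k_0$ poles. Green's formula on the sphere, with the weight $1-\omega$, gives
$$\kappa[\log\langle h\rangle]=\sum_q(1-\omega(q))-\int(1-\omega)\,d\mu_h\le k_0-\sum_q\omega(q). \tag{8}$$
The map $\zeta$ reverses the orientation of the boundary curve, so $g-h$ winds $k_0+k_1+1$ times along $\partial K$. Green's formula in $\Omega\setminus K$, in which the zeros of $g-h$ contribute nonnegative terms, gives
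$$\kappa[\log|g-h|]\ge k_0+k_1+1-\sum_p\omega(p)-\sum_q\omega(q). \tag{9}$$

Subtract (7) and (8) from (9). The sums over the poles cancel, and
$$\kappa[\log\chi(g,h)]\ge\nu+k+1-M.$$
On $\partial\Omega$ we have $\chi(g,h)\le1$. On $\partial K$ we have $|g-h|=s_k$ and $\langle h\rangle\le(1+s_k)\langle g\rangle$, so
$$\chi(g,h)\ge\frac{s_k}{(1+s_k)\langle g\rangle^2}.$$
Inserting these two estimates yields (6). ∎

The mean of $b$ over all rotations is $1$, and almost surely $g$ has no pole on $\partial K$. So we may fix $g$ with $b\le1$. Given $n$, put
$$l=\lfloor\kappa\rfloor,\qquad \theta=\exp\Big(1-\frac{n-l+1-M}\kappa\Big)\le e^2\,e^{-(n+1-M)/\kappa}.$$
If $\theta>1/2$, then $E_n\le1<2\theta$. Otherwise $n-l+1>M+\kappa>\nu$, so $k=n-l-\nu\ge0$. Now (6) gives $s_{k+j}\le2\theta e^{-j/\kappa}$ for $j\ge0$. Hence $\sum_{j>k}s_j\le2\kappa\theta\le2(l+1)\theta$, and Lemma 1 gives $E_n\le C\theta$.

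For a general convex $K$, apply this to analytically bounded convex sets $K'$ decreasing to $K$. Their potentials satisfy $\omega\le\omega'\le\omega/\min_{K'}\omega$, so both quantities in (1) converge. We have proved our first main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K$, $\Omega$, $\kappa$ and $M$ be as in (1), with $f$ meromorphic on $\overline\Omega$. Then*
$$E_n(f,K)\le C\exp\Big(-\frac{n+1-M}\kappa\Big),\qquad n\ge0,$$
*and hence (2) holds. In particular, if $f$ is meromorphic on $D_r$ and $0<R<r$, then*
$$E_n(f,D_R)\le C\,e^{T(r)-T(R)}\,(R/r)^{n+1}. \tag{10}$$

Indeed, for concentric discs $1/\kappa=\log(r/R)$ and $M/\kappa=T(r)-T(R)$.

*Remark 2.* The bound (10) is sharp up to $C$. Let $f(z)=(z/t)^{n+1}$ with $R\le t\le r$, and put $\delta=(R/t)^{n+1}$. Since $e^{T(r)}=\langle(r/t)^{n+1}\rangle$, the right-hand side of (10) is at most $\sqrt2C\delta$. If $\chi(f,\rho)<\delta/4$ on $D_R$, then $\langle\rho\rangle<2.2$ and $|f-\rho|<\delta$ there. By Rouché's theorem $\rho$ has $n+1$ zeros. Thus $E_n\ge\delta/4$.

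*Remark 3.* For $f=\exp$ the density of $\mu_f$ is $1/(4\pi\cosh^2\operatorname{Re}z)$, so $S(t)\le t/\pi$. Taking $r=\pi n$ in (10) gives
$$E_{n-1}(\exp,D_R)\le Ce^{\,n-R/\pi}\Big(\frac R{\pi n}\Big)^n,\qquad n>R/\pi.$$

## 4 Bounds on Products of Errors

Theorem 1 cannot be improved for an individual degree. On average over the degrees, however, the exponent can be doubled. To show this we first express a Hankel determinant as the minimum of an energy.

### 4.1 A Dirichlet principle

For a Lipschitz map $X=(G,y)$ from $\overline{\mathbb D}$ to the hyperbolic half-space $\mathbb H=\mathbb C\times(0,\infty)$, put
$$J(X)=J_1+J_2=\frac1\pi\int_{\mathbb D}\frac{|\partial y|^2}{y^2}\,d^2w+\frac1\pi\int_{\mathbb D}\frac{|\bar\partial G|^2}{y^2}\,d^2w.$$
This is the hyperbolic Wess–Zumino–Witten action (see [13]). The invariance used below is a form of the Polyakov–Wiegmann identity. The link between the boundary value problem and matrix factorization is due to Donaldson [8], and related determinants for loops in $SU(2)$ are computed by Pickrell [19]. We have not found the following formula stated, and we give a direct proof.

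**Theorem 2.** *Let $u$ be analytic near $\mathbb T$ and let $\delta>0$. Then*
$$\sum_{k\ge0}\log\Big(1+\frac{s_k(H_u)^2}{\delta^2}\Big)=\inf\big\{J(X):X=(u,\delta)\text{ on }\mathbb T\big\}.$$

*Proof.* By scaling we may take $\delta=1$. Assume first that $u$ is a trigonometric polynomial.

*Invariance.* Identify $(G,y)$ with the Hermitian form
$$Q(v)=y^{-1}|v_1-Gv_2|^2+y|v_2|^2,\qquad v\in\mathbb C^2.$$
This identifies $\mathbb H$ with the positive forms of determinant one. For $V\in SL_2(\mathbb C[w])$, let $X^V$ correspond to $v\mapsto Q(Vv)$. We claim that $J(X^V)-J(X)$ depends only on $V$ and on $X|_{\mathbb T}$.

By Euclid's algorithm it suffices to treat upper unitriangular matrices and constant matrices. The former subtract a polynomial from $G$ and leave $J$ unchanged. A constant matrix acts on $\mathbb H$ as an orientation-preserving isometry $\iota$. Since $|\bar\partial G|^2=\frac14|\nabla G|^2-\frac12\operatorname{Jac}G$, we have
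$$J(X)=\frac1{4\pi}\int\frac{|\nabla G|^2+|\nabla y|^2}{y^2}\,d^2w-\frac1{2\pi}\int X^*\varpi,\qquad \varpi=\frac{d\operatorname{Re}G\wedge d\operatorname{Im}G}{y^2}.$$
The first integral is invariant under $\iota$. The form $d\varpi$ is a constant multiple of the hyperbolic volume form, so $\iota^*\varpi-\varpi$ is closed, hence exact. Stokes' theorem proves the claim.

*The minimizer.* The matrix Fejér–Riesz theorem [23] provides a matrix polynomial $V$, invertible in $\mathbb D$, with
$$|v_1-uv_2|^2+|v_2|^2=\|Vv\|^2\ \text{ on }\mathbb T,\qquad V=\begin{pmatrix}a&c\\ b&d\end{pmatrix}.$$
Its determinant is unimodular on $\mathbb T$ and zero-free in $\mathbb D$, so we may assume $\det V=1$. Let $o$ be the constant map $(0,1)$. Every competitor is of the form $Y^V$ with $Y=o$ on $\mathbb T$, and
$$J(Y^V)-J(o^V)=J(Y)-J(o)=J(Y)\ge0.$$
Thus $o^V$ is a minimizer. Its components satisfy
$$\frac1y=|a|^2+|b|^2,\qquad G=-y(\bar ac+\bar bd),\qquad \frac{|\bar\partial G|}y=\frac{|ab'-a'b|}{|a|^2+|b|^2}.$$
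On $\mathbb T$ we have $|a|^2+|b|^2=1$. Hence $y\ge1$ in $\mathbb D$, and $|a|^2+|b|^2$ has the same normal derivative on $\mathbb T$ as its logarithm. Therefore
$$J_2=\frac1{4\pi}\int\Delta\log(|a|^2+|b|^2)\,d^2w=\frac1{4\pi}\int\Delta(|a|^2+|b|^2)\,d^2w=\operatorname{tr}P,$$
where $P=H_{\bar a}H_{\bar a}^*+H_{\bar b}H_{\bar b}^*$.

*The trace of $P$.* Identify Hankel operators with their symmetric matrices, and write $H=H_u$. On $\mathbb T$ the matrix $V\begin{pmatrix}1&u\\0&1\end{pmatrix}$ belongs to $SU(2)$, so $au+c=-\bar b$ and $bu+d=\bar a$. Hence $H_{\bar a}=H\mathsf T_b$ and $H_{\bar b}=-H\mathsf T_a$. By (4) and symmetry, $\mathsf T_a\mathsf T_a^*+\mathsf T_b\mathsf T_b^*=1-P^{\top}$. Consequently
$$P+HP^{\top}H^*=HH^*.$$
Multiply by $Z=(1+HH^*)^{-1}$ and take traces. Since $H^*ZH=(1-Z)^{\top}$, we obtain
$$J_2=\operatorname{tr}P=\operatorname{tr}(1-Z)=\sum_k\frac{s_k(H)^2}{1+s_k(H)^2}. \tag{11}$$

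*The minimum.* For $t>0$ let $j(t)$ be the minimum of $J_1+tJ_2$ over maps with boundary values $(u,1)$. It equals the minimum of $J$ for the symbol $\sqrt t\,u$. The function $j$ is concave and $j(0+)=0$. Where it is differentiable, $j'(t)$ is the value of $J_2$ at a minimizer. By (11) this value is $\sum_ks_k(H)^2/(1+ts_k(H)^2)$. Integration over $(0,1)$ gives the formula.

For general $u$, let $u_i$ be its Fourier partial sums and $v_i$ the harmonic extension of $u-u_i$. Then $v_i\to0$ in $C^1(\overline{\mathbb D})$, and $H_{u_i}\to H_u$ in Hilbert–Schmidt norm. For any competitor $(G,y)$ we have $J(G-v_i,y)\to J(G,y)$, which gives one inequality. The minimizers $(G_i,y_i)$ for $u_i$ have $y_i\ge1$, so $J(G_i+v_i,y_i)-J(G_i,y_i)\to0$. This gives the other. ∎

### 4.2 The application to meromorphic functions

Let $f$ be meromorphic in a domain containing $K$. Let $\Phi\ge0$ be Lipschitz with compact support in that domain, and put
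$$I=\int\Phi\,d\mu_f+\frac1{8\pi}\int|\nabla\Phi|^2\,d^2z. \tag{12}$$
Suppose that $\Phi\ge\lambda+14$ on $K$, where $\lambda\ge1$. After enlarging $K$ slightly, we may assume that $\partial K$ is analytic and that $\Phi>\lambda+13$ on $K$. We shall build a competitor for Theorem 2 out of $f$ and $\Phi$.

For $0<\eta\le1$, $0\le\alpha\le1$ and $a\in\mathbb C$, define a point of $\mathbb H$ by
$$\mathcal X_{\eta,\alpha}(a)=\left(\frac{(1-\alpha^2\eta^2)\,a}{1+\alpha^4\eta^2|a|^2},\ \frac{\eta\,(1+\alpha^2|a|^2)}{1+\alpha^4\eta^2|a|^2}\right).$$
For $\alpha>0$ this is the point at distance $\log(1/\alpha\eta)$ from $(0,1/\alpha)$ on the geodesic ray towards $a$, and it is smooth at $a=\infty$. Also $\mathcal X_{1,1}=o$ and $\mathcal X_{\eta,0}(a)=(a,\eta)$.

Put $p=\alpha^2|a|^2$ and $q=\alpha^2\eta^2$. In the hyperbolic norm, differentiation gives
$$\|\eta\,\partial_\eta\mathcal X\|=1,\qquad \|\alpha\,\partial_\alpha\mathcal X\|^2=\frac{4p(p+q)}{(1+p)^2}\le2\alpha|a|. \tag{13}$$
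For $\alpha>0$, the integral defining $J$, taken over the whole $a$-plane, is
$$\int_0^\infty\frac{(1-q)^2\,p\,dp}{(1+p)^2(1+pq)}=\log\frac1q-1+q\le2\log\frac1{\alpha\eta}. \tag{14}$$

Define a path of maps by
$$Y_t=\begin{cases}\mathcal X_{e^{-t},1},&0\le t\le\lambda,\\ \mathcal X_{e^{-\lambda},\alpha(t)},&\lambda\le t\le\lambda+4,\end{cases}\qquad \alpha(t)=\Big(1-\frac{t-\lambda}4\Big)^2,$$
and keep it constant for $t\le0$ and for $t\ge\lambda+4$. Since $\int|a|\,dm=\pi/2$ and $(\alpha'/\alpha)^2=1/(4\alpha)$, it follows from (13) that
$$\int\|\partial_tY_t(a)\|^2\,dm(a)\le1. \tag{15}$$
For $t<\lambda+4$ let $c(t)$ be the integral (14) for $Y_t$. For $t\ge\lambda+4$, where that integral vanishes, put $c(t)=2\lambda$ instead. Then $c(t)=0$ for $t\le0$, and $c(t)\le2t$ for $t>0$ apart from the extra term $2\log(1/\alpha(t))$ on $[\lambda,\lambda+4)$. This term has integral $16$. Hence
$$\int_8^9c(x-\xi)\,d\xi\le2x\qquad(x\ge0). \tag{16}$$

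Now take a random rotation $g=U\circ f$ and an independent $\xi$, uniform in $[8,9]$. Outside $K$ set
$$X(z)=(G,y)=Y_{\Phi(z)-\xi}\big(g(z)\big),$$
with $X=o$ off the support of $\Phi$. Let $J$ be its energy over the exterior of $K$. Let $\nu^*$ be the number of poles of $g$ in the open set $\{\Phi-\xi>\lambda+4\}$. This set contains $K$, and $X=(g,e^{-\lambda})$ on it.

By the chain rule,
$$\partial y=y_t\,\partial\Phi+y_a\,g',\qquad \bar\partial G=G_t\,\bar\partial\Phi+G_{\bar a}\,\overline{g'}.$$
When we square and average over $U$, the mixed terms vanish, because $\arg g'(z)$ is uniform and independent of $g(z)$. From (15) and (16) we obtain
$$\mathbb E\,(J+2\lambda\nu^*)\le\frac1{4\pi}\int|\nabla\Phi|^2\,d^2z+\int\!\!\int_8^9c(\Phi-\xi)\,d\xi\,d\mu_f\le2I. \tag{17}$$

Almost surely no pole of $g$ lies on $\partial K$ or on $\{\Phi-\xi=\lambda+4\}$. Transplant $X$ to $\mathbb D$ by $\zeta$, which does not change $J$. The only singularities are $\nu^*-\nu$ poles of $G$. Let $B$ be the Blaschke product vanishing at them. Then $(BG,y)$ is Lipschitz and has boundary values $(B\tilde g,e^{-\lambda})$. Its energy is at most $J$, since $\bar\partial(BG)=B\bar\partial G$.

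The operator $H_{B\tilde g}$ is equivalent to the restriction of $H_{\tilde g}$ to $BH^2$, so $s_j(H_{B\tilde g})\ge s_{j+\nu^*-\nu}$. Put $\sigma_n=1$ for $n<\nu$ and $\sigma_n=\min(1,s_{n-\nu})$ for $n\ge\nu$. Theorem 2 gives
$$\sum_{n\ge0}\log^+(e^\lambda\sigma_n)\le\lambda\nu^*+J/2. \tag{18}$$

It remains to pass from $\sigma_n$ to $E_n$. Exhaust the component of $\{\Phi>1\}$ that contains $K$, and choose a domain $\Omega\supset K$ as in (1) with $\Phi>1$ on $\overline\Omega$ and $\Phi\le2$ on $\partial\Omega$. Then $M\le I$. Comparing $\omega$ with $\min(1,(\Phi-2)_+/\lambda)$ shows that $\kappa\le\bar\kappa:=4I/\lambda^2$.

The quantity $b$ of Lemma 2 has mean $1$. By (17) we can therefore fix $U$ and $\xi$ so that
$$\lambda\nu^*+J/2+b\le I+1. \tag{19}$$
With $k^*=I+\bar\kappa(I+1+\lambda)$, inequality (6) gives $s_k\le2e^{-\lambda}e^{-(k-k^*)/\bar\kappa}$ for $k\ge k^*$. So for every $k$,
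$$\sum_{j\ge k}s_j\le(k^*+1)s_k+2(1+\bar\kappa)e^{-\lambda}.$$
Both $k^*$ and $\bar\kappa$ are at most $C(1+I)^2$. By Lemma 1 with $l=0$, and since $E_n\le1$, there is an absolute constant $C_1\ge e$ such that
$$E_n\le C_1(1+I)^2\max(\sigma_n,e^{-\lambda}),\qquad n\ge0.$$
Given $\varepsilon<1$, take $\lambda=\log(C_1(1+I)^2/\varepsilon)$. Then $\log^+(E_n/\varepsilon)\le\log^+(e^\lambda\sigma_n)$. Together with (18) and (19) this proves the following theorem, which is trivial for $\varepsilon\ge1$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $f$ be meromorphic in a domain containing the compact convex set $K$. Let $\Phi\ge0$ be Lipschitz and compactly supported in that domain, and define $I$ by (12). If $\varepsilon>0$ and $\Phi\ge\log\big(C(1+I)^2/\varepsilon\big)$ on $K$, then*
$$\sum_{n\ge0}\log^+\frac{E_n(f,K)}\varepsilon\le1+\int\Phi\,d\mu_f+\frac1{8\pi}\int|\nabla\Phi|^2\,d^2z.$$

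To deduce (3), we may again assume that $\partial K$ is analytic. Take $\Phi=t\omega$ with $t=2(n-M)/\kappa$, and $\varepsilon=C(1+I)^2e^{-t}$. Then $I=tM+t^2\kappa/4=(n^2-M^2)/\kappa$, and
$$\sum_{j<n}\log E_j\le n\log\varepsilon+I+1=n\log\big(C(1+I)^2\big)+1-\frac{(n-M)^2}\kappa.$$

## 5 The Area Law

The area term in (2) is necessary, because uniformly close meromorphic functions have nearly the same area.

**Lemma 3.** *Suppose that $\chi(f,\rho)\le\varepsilon<1$ on $K$, and put $\gamma=\varepsilon/\sqrt{1-\varepsilon^2}$. Let $\varphi\ge0$ be Lipschitz and vanish outside $K$, and let $Z=\{\nabla\varphi\ne0\}$. Then*
$$\Big|\int\varphi^2\,d\mu_f-\int\varphi^2\,d\mu_\rho\Big|\le\frac{\gamma\|\nabla\varphi\|_2}{\sqrt\pi}\Big(\|\varphi\|_{L^2(Z,\mu_f)}+\|\varphi\|_{L^2(Z,\mu_\rho)}\Big).$$

*Proof.* Consider the one-form
$$\beta=\frac{\operatorname{Im}(\bar f\,df)}{\langle f\rangle^2}-\frac{\operatorname{Im}(\bar\rho\,d\rho)}{\langle\rho\rangle^2}-d\arg(1+f\bar\rho)
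=\operatorname{Im}\left(\frac{\bar f-\bar\rho}{1+f\bar\rho}\,\frac{df}{\langle f\rangle^2}+\frac{\bar f-\bar\rho}{1+\bar f\rho}\,\frac{d\rho}{\langle\rho\rangle^2}\right).$$
The values of $f$ and $\rho$ are never antipodal, and $\beta$ is unchanged under $(f,\rho)\mapsto(1/f,1/\rho)$. So $\beta$ is smooth near $K$, including at the poles. The first expression gives $d\beta=2\pi(\mu_f-\mu_\rho)$. The second gives $|\beta|\le\gamma(f^\#+\rho^\#)$. Now apply Stokes' theorem to $\varphi^2\beta$ and use the Cauchy–Schwarz inequality. ∎

Let $f$ be meromorphic in $\mathbb C$, and let $0$ be an interior point of $K$. Put
$$S_K(R)=\mu_f(RK),\qquad L=\log\frac1\varepsilon+\frac1{1-\varepsilon}.$$
We claim that for all $R,\delta>0$ and $0<\varepsilon<1$,
$$2S_K(Re^{-2\delta})-S_K(R)-\frac{C_KL}\delta\le N(f,RK,\varepsilon)\le S_K(Re^\delta)+\frac{C_KL}\delta, \tag{20}$$
where $C_K$ depends only on $K$.

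Let $x(z)$ be the logarithm of the Minkowski gauge of $RK$. By homogeneity, the integral of $|\nabla x|^2$ over $\{x_1<x<x_2\}$ is $c_K(x_2-x_1)$. For the upper bound, choose $\Omega$ between $Re^{\delta/2}K$ and $Re^\delta K$. Then $\kappa\le c_K/(\pi\delta)$ and $M\le S_K(Re^\delta)$, and (2) applies.

For the lower bound, suppose that $\chi(f,\rho)\le\varepsilon$ on $RK$. Define
$$\varphi_0=\min\big(1,(-x/\delta)_+\big),\qquad \varphi_1=\big(1-|1+x/\delta|\big)_+,$$
and put $\Delta=S_K(R)-S_K(Re^{-2\delta})$ and $\gamma_1=\gamma\sqrt{2c_K/(\pi\delta)}$. Lemma 3 for $\varphi_1$ gives
$$\|\varphi_1\|_{L^2(\mu_\rho)}\le\|\varphi_1\|_{L^2(\mu_f)}+\gamma_1\le\sqrt\Delta+\gamma_1.$$
We have $\varphi_0=\varphi_1$ wherever $\nabla\varphi_0\neq0$. So Lemma 3 for $\varphi_0$ gives
$$\deg\rho\ge\int\varphi_0^2\,d\mu_\rho\ge S_K(R)-\Delta-\gamma_1\big(2\sqrt\Delta+\gamma_1\big)\ge S_K(R)-2\Delta-2\gamma_1^2.$$
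Applying this with tolerances decreasing to $\varepsilon$ proves (20).

Now let $f$ be transcendental, so that $S_K(R)\to\infty$, and fix $\eta\in(0,1)$. The function $v(t)=\min(1,S_K(e^t)^{-\eta})$ is monotone and bounded. By the weak-type maximal inequality, for all $t$ outside a set of finite measure,
$$|v(t')-v(t)|\le|t'-t|\quad\text{for every }t'.$$
For such $t=\log R$, with $R$ large, and for $|t'-t|\le v(t)/2$, it follows that
$$|S_K(e^{t'})-S_K(R)|\le C_\eta\,S_K(R)^{1+\eta}\,|t'-t|.$$
Take $\delta=\frac14\big(L/S_K(R)^{1+\eta}\big)^{1/2}$ in (20). If $L\le S_K(R)^{1-\eta}$, then $2\delta\le v(t)/2$, and we obtain the area law.

**Theorem 4.** *Let $f$ be transcendental and meromorphic in $\mathbb C$. Let $K$ be compact and convex with $0$ in its interior, and let $0<\eta<1$. For all $R\ge1$ outside a set of finite logarithmic measure, and for all $\varepsilon\in(0,1)$ with $L\le S_K(R)^{1-\eta}$,*
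$$\big|N(f,RK,\varepsilon)-S_K(R)\big|\le C_{K,\eta}\sqrt{S_K(R)^{1+\eta}\,L}.$$
*In particular, $N(f,RK,\varepsilon)\sim S_K(R)$ along these radii for each fixed $\varepsilon\in(0,1)$.*

Along these radii the error thus drops abruptly. For any fixed $c\in(0,1)$, it tends to its largest possible value $1$ at degrees below $(1-c)S_K(R)$, and to $0$ at degrees above $(1+c)S_K(R)$.

*Remark 4.* No exceptional set is needed when the growth is regular. If $T(R)\sim cR^\sigma$ with $c,\sigma>0$, then $S(R)\sim c\sigma R^\sigma$, because $S$ is monotone. Letting $R\to\infty$ and then $\delta\to0$ in (20) gives $N(f,D_R,\varepsilon)\sim c\sigma R^\sigma$ whenever $L=o(R^\sigma)$. The exponential, the functions $\phi_k$ and their reciprocals all have $T(R)=R/\pi+O(\log R)$. For each of them $N\sim R/\pi$ when $L=o(R)$.

## 6 An Application to the Reciprocal of the $\phi_1$-function

For $\psi_1$ no rotation is needed, and we can work with the absolute error. Let $N_{\rm abs}(R,\varepsilon)$ be the least degree of a rational function $\rho$ such that $\|\psi_1(A)-\rho(A)\|\le\varepsilon$ for every matrix with $\|A\|\le R$ at which $\psi_1$ is defined. By von Neumann's inequality, this holds exactly when $\psi_1-\rho$ is holomorphic on $D_R$ and bounded there by $\varepsilon$. Assume that $R$ is large, that $0<\varepsilon\le1$, and that $\Lambda=\log(R/\varepsilon)\le R/10$. Note that $\Lambda\ge\log R$.

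For an upper bound, start from the expansion
$$\psi_1(z)=1-\frac z2+\sum_{j\ge1}\frac{2z^2}{z^2+4\pi^2j^2},$$
and keep the terms with $j<p=\lceil(R+\Lambda)/2\pi\rceil$. In the variable $u=-z^2/R^2\in\overline{\mathbb D}$, the remainder is $-g(u)$, where
$$g(u)=\sum_{j\ge p}\frac{2x_ju}{1-x_ju},\qquad x_j=\Big(\frac R{2\pi j}\Big)^2.$$
With $\zeta(w)=1/w$, the Hankel matrix of $\tilde g$ is positive semidefinite, with quadratic form $\sum_{j\ge p}2x_j|v(x_j)|^2$ on $H^2$. Its entries on the $i$th antidiagonal, $i\ge0$, are
$$\sum_{j\ge p}2x_j^{i+1}\le2\int_{R/2\pi}^\infty\Big(\frac R{2\pi t}\Big)^{2i+2}dt\le\frac R{\pi(i+1)}.$$
By Hilbert's inequality its norm is at most $R$.

The Zolotarev bound of [5], after a Möbius map, provides a Blaschke product $B$ of degree $k$ with
$$\max_{[0,x_p]}|B|^2\le4\exp\Big(-\frac{\pi^2k}{\log(4(1+x_p)/(1-x_p))}\Big)\le4e^{-k/\kappa_0},\qquad \kappa_0=\frac1{\pi^2}\log\frac{16R}\Lambda.$$
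Restricting the quadratic form to $BH^2$ gives $s_k\le4Re^{-k/\kappa_0}$. Lemma 1, with $k=\lceil\kappa_0(\Lambda+C)\rceil$ and $l=\lfloor\kappa_0\rfloor$, approximates $g$ within $\varepsilon$. Returning to the variable $z$,
$$N_{\rm abs}\le2p+2k+2l=\frac R\pi+\frac2{\pi^2}\Lambda\log\frac R\Lambda+O(\Lambda). \tag{21}$$

For a lower bound, let $\rho$ be admissible and of degree $n$. Choose an integer $q$ with $R_1=(2q+1)\pi\in[R-2\pi-1,R-1]$. Let $\Gamma$ be the circle $|z|=R_1$, and let $\mathcal D$ be its exterior on the sphere. Since $\rho$ has $2q$ poles inside $\Gamma$, the function $h=\rho/z$ has at most $n-2q$ poles in $\mathcal D$.

Put $h_0=1/(e^z-1)$ and $x=\operatorname{Re}z$. On $\Gamma$, Cauchy's estimate shows that $h-h_0$ and $h'-h_0'$ are $O(e^{-\Lambda})$. Also $h_0'=-h_0(1+h_0)$, and on $\Gamma$
$$|h_0|\asymp\min(1,e^{-x}),\qquad|1+h_0|\asymp\min(1,e^x).$$
Consider $Q=1+1/h$, and fix a large absolute constant $c$. On the two short arcs of $\Gamma$ where $|x|\le\Lambda-c$, these estimates give
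$$\frac{Q'}Q=-\frac{h'}{h(1+h)}=1+O(e^{-c}).$$
The short arcs are nearly horizontal. So $\log|Q|$ has nonvanishing derivative along each of them, and $\arg Q$ has total variation $O(\Lambda)$ on them. For a suitable $\Lambda'=\Lambda-O(1)$, we have $\log|Q|>\Lambda'$ on the remaining right arc and $\log|Q|<-\Lambda'$ on the remaining left arc.

Let $n(a)$ be the number of solutions of $Q=a$ in $\mathcal D$. Then $n(1)\le n-2q$. By the argument principle, $n(a)$ changes by one at each transversal crossing of the curve $Q(\Gamma)$. Join $1$ to a point $a$ of the annulus $|\log|a||<\Lambda'$, first along the unit circle and then along a ray. The circle contributes at most two crossings. The ray contributes $O(\Lambda)$ crossings on average over its direction. Let $y$ be $\log|Q|$ truncated to $[-\Lambda',\Lambda']$. It follows that
$$\int_{\mathcal D}|\nabla y|^2\,d^2z=\int_{|\log|a||<\Lambda'}n(a)\,\frac{d^2a}{|a|^2}\le4\pi\Lambda'\big(n-2q+O(\Lambda)\big). \tag{22}$$

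For $2\Lambda\le t\le R_1$, each of the two arcs $\{|z\pm iR_1|=t\}\cap\mathcal D$ joins the left arc of $\Gamma$ to the right one. Its length is at most $\pi t(1+t/R_1)$, and $y$ changes by $2\Lambda'$ along it. By the Cauchy–Schwarz inequality,
$$\int_{\mathcal D}|\nabla y|^2\,d^2z\ge2\int_{2\Lambda}^{R_1}\frac{4\Lambda'^2\,dt}{\pi t(1+t/R_1)}=\frac{8\Lambda'^2}\pi\Big(\log\frac R\Lambda-O(1)\Big). \tag{23}$$
Since $2q=R/\pi+O(1)$, inequalities (22) and (23) give a lower bound that matches (21).

**Theorem 5.** *There is an absolute constant $R_0$ such that, for $R\ge R_0$, $0<\varepsilon\le1$ and $\Lambda=\log(R/\varepsilon)\le R/10$,*
$$N_{\rm abs}(R,\varepsilon)=\frac R\pi+\frac2{\pi^2}\Lambda\log\frac R\Lambda+O(\Lambda),$$
*with an absolute implied constant.*

*Remark 5.* The mixed approximant $\psi_{q,s}$ of [6], for $q\ge1$, has degree at most $2q+2s$ and error
$$2(-1)^q\sum_{j>s}\frac{(z/2\pi)^{2q+2}}{j^{2q}\big((z/2\pi)^2+j^2\big)}.$$
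For $a=R/2\pi$ and $s\ge a+1$, this is at most $2a^2(a/s)^{2q}$ in modulus on $D_R$. Taking $s-a$ and $q$ of order $\sqrt{R\Lambda}$ gives error $\varepsilon$ with degree $R/\pi+O(\sqrt{R\Lambda})$. So in exact arithmetic this family is optimal to first order when $\Lambda=o(R)$, provided that its polynomial part is allowed to grow. Replacing the polynomial by a Carathéodory–Fejér correction also attains the optimal second term.

## 7 Conclusion and Future Work

We have bounded the chordal error of rational approximation on convex sets in terms of spherical area and condenser capacity alone, with absolute constants. For transcendental meromorphic functions, and for most large dilates of a convex body, the area is asymptotically the exact number of poles required.

Convexity entered the upper bounds through the Faber transform, and we do not know whether (2) holds with an absolute constant for every continuum. A version for matrix-valued functions, with the McMillan degree, would apply to nonlinear eigenvalue problems. Finally, our results concern exact arithmetic. Computing the approximants of Lemma 1 in a numerically stable way is a separate problem.

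## References

1. L. Aceto, L. Gemignani, Computing the action of the generating function of Bernoulli polynomials on a matrix with an application to non-local boundary value problems, arXiv:2406.01437.
2. V. M. Adamyan, D. Z. Arov, M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, Math. USSR Sb. 15 (1971).
3. L. Baratchart, H. Stahl, M. Yattselev, n-th root optimal rational approximants to functions with polar singular set, arXiv:2405.16308.
4. K. Beauduin, Meromorphic order from Taylor coefficients, least singular values of Hankel matrices and rational approximants, arXiv:2610.39453.
5. B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017).
6. P. Boito, Y. Eidelman, L. Gemignani, Computing the reciprocal of a φ-function by rational approximation, arXiv:1801.04573.
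7. M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017).
8. S. K. Donaldson, Boundary value problems for Yang–Mills fields, J. Geom. Phys. 8 (1992).
9. S. W. Ellacott, On the Faber transform and efficient numerical rational approximation, SIAM J. Numer. Anal. 20 (1983).
10. M. Freund, The degree of rational approximation to meromorphic functions, Z. Anal. Anwend. 7 (1988), 193–202.
11. D. Gaier, *Lectures on Complex Approximation*, Birkhäuser, 1987.
12. K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, Internat. J. Control 39 (1984).
13. C. Guillarmou, A. Kupiainen, R. Rhodes, Probabilistic construction of the $\mathbb H^3$-Wess–Zumino–Witten conformal field theory and correspondence with Liouville theory, arXiv:2502.16341.
14. W. K. Hayman, *Meromorphic Functions*, Clarendon Press, 1964.
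15. J. Karlsson, Rational interpolation and best rational approximation, J. Math. Anal. Appl. 53 (1976).
16. O. G. Parfenov, Estimates of the singular numbers of the Carleson imbedding operator, Mat. Sb. 131 (1986).
17. A. A. Pekarskii, Tchebycheff rational approximation in the disk, on the circle, and on a closed interval, Mat. Sb. 133 (1987).
18. V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.
19. D. Pickrell, Loops in SU(2) and factorization, J. Funct. Anal. 260 (2011).
20. V. A. Prokhorov, Rational approximation of analytic functions, Mat. Sb. 184 (1993).
21. V. A. Prokhorov, On the degree of rational approximation of meromorphic functions, Mat. Sb. 185 (1994).
22. V. A. Prokhorov, Hadamard-type asymptotics for products of best rational approximation errors, arXiv:2604.03854.
23. M. Rosenblum, J. Rovnyak, *Hardy Classes and Operator Theory*, Oxford University Press, 1985.
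24. J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., Amer. Math. Soc., 1969.
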